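\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\princ}{\textnormal{\textsc{Principal}}}
\newcommand{\opt}{\textnormal{\textsc{Opt}}}

\title{A Short Proof of the Threshold Guarantee for\\ Symmetric Multi-Agent Delegated Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{principal} asks each of $k$ \emph{agents} to examine some independent random solutions and propose one. The principal cannot make payments, and the agents need not share the principal's preferences. Bechtel and Dughmi proved that if the agents are symmetric, a deterministic threshold mechanism secures a fraction $p=1-\Theta(\ln k/k)$ of the first-best expected utility, where $p^k+p=1$.

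We give a simpler proof, with the same constant and for arbitrary nonnegative distributions of finite mean. It consists of a union bound for one agent, the convexity of $u^k$, and the fact that an affine function on an interval is largest at an endpoint. Atoms need no separate treatment, and no randomized mechanism is introduced. We also obtain the same guarantee when elements are assigned at random, independently of their values, with any two sharing an agent with probability at most $1/k$. Finally, a loss of order $\ln k/k$ is unavoidable for deterministic single-proposal mechanisms on symmetric instances.
\end{abstract}

\section{Introduction}

``Get a second opinion'' is sound advice even when no adviser can be trusted. Picture a town that invites several equally capable firms to submit one bridge design each. Every firm drafts a few designs in private, and may well prefer the one that serves the town worst. The town can announce a minimum standard and build the best submission that meets it. If the standard is high, there may be no acceptable submission. If it is low, a firm can withhold an excellent design and offer a mediocre one.

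Bechtel and Dughmi \cite{BD} showed that both risks can be made small when there are many firms. The purpose of this paper is to prove their theorem more simply.

\subsection{Overview of Our Models}

We use the models of \cite{HRS,BD}. Agents hold \emph{elements}, which yield independent outcomes of nonnegative value to the principal. \emph{Strategic} agents pursue their own utilities, while \emph{adversarial} agents hurt the principal as much as they can without giving up all chance of winning. An instance is \emph{agent-symmetric} if all agents have the same list of distributions. In a \emph{single-proposal} mechanism, each agent offers one outcome and the principal takes the best eligible offer. In a \emph{threshold} mechanism, an outcome is eligible when its value is high enough. All mechanisms in this paper are deterministic.

\subsection{Overview of Our Results}

Throughout, $p\in(0,1)$ is the positive root of $p^k+p=1$. The main theorem of \cite{BD} (Theorem 4.3 there, with Corollary 4.4 for strategic agents) gives a $p$-approximate threshold mechanism for every agent-symmetric instance. We prove it in full as Theorem~\ref{thm:main}.

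The original proof has two stages. The first assumes that there are no atoms. It splits the principal's utility into a threshold and a surplus, and bounds the surplus by conditioning on the best element of the whole instance. The second stage splits an atom into two artificial outcomes and reuses the first analysis. It then simulates the split with coins tossed by the agents, hands the coins to the principal, and derandomizes.

Our proof has one stage. We bound the distribution function of a single agent's worst eligible value by an expression that is \emph{affine} in the probability $q_i$ that the agent has nothing eligible. Multiplying over the agents and integrating gives a lower bound $\Phi(q_1,\dots,q_k)$ on the principal's utility. Convexity shows that $\Phi(p,\dots,p)$ is large enough, without conditioning on the best element or identifying its holder. No threshold has to achieve $q_i=p$. It suffices that the weak and strict versions of one threshold fall on either side of $p$, since one of the two endpoints is at least as good.

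Two short complements follow, and the main proof uses neither. Theorem~\ref{thm:shuffled} gives the factor $p$ for every random assignment of elements, independent of the outcomes, in which two elements share an agent with probability at most $1/k$. This covers the shuffled model of \cite{BD} and an equal-split variant that they mention without proof. Theorem~\ref{thm:upper} shows that the loss $\Theta(\ln k/k)$ has the optimal order among single-proposal mechanisms. For that class it sharpens, for large $k$, the upper bound $1-1/(2k+1)$ of \cite{BD}.

\subsection{Related Work}

The theory of delegation goes back to Holmstr\"om \cite{Hol}. Kleinberg and Kleinberg \cite{KK} connected single-agent delegated search to prophet inequalities, and Hajiaghayi, Rezaei and Shin \cite{HRS} introduced the multi-agent model. See \cite{HS} for a guide to the area.

The closest work is \cite{BD}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. The constant $p$ is theirs, as is the family of mechanisms we use: a common quantile threshold, weak for some agents and strict for others. Our contribution to this theorem is the analysis.

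The individual tools are standard. Samuel-Cahn \cite{SC} chose between a weak and a strict threshold at the median. Counting only realizations with a single eligible element is a textbook step in proving the prophet inequality \cite{Rou}. Comparing tail probabilities level by level is also a familiar way to prove such inequalities \cite{CSZ,Ezra,Zhang}, including for repeated copies of an instance \cite{BCDEFV}. In Theorem~\ref{thm:shuffled} we look at the first element above a given level, a device that also appears in \cite[Appendix A]{Zhang}. Finally, rounding a multi-affine function one coordinate at a time is the algebra behind the method of conditional expectations. Here it takes over the role played by the coins in \cite{BD}.

\section{Model}

\begin{definition}[Multi-Agent Delegation]
A finite nonempty set of elements is divided among $k\ge1$ agents. Each element $e$ independently draws an outcome, which has a value $X_e\ge0$ for the principal and a nonnegative utility for the holder of $e$. The distributions are public, but each agent observes only its own outcomes. The benchmark is $\opt=\max_e X_e$, which is assumed to have finite mean. The instance is \emph{agent-symmetric} if all agents have the same list of distributions, and \emph{fully-symmetric} if moreover all elements have the same distribution.
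\end{definition}

\begin{definition}[Random Assignment]
Under a \emph{random assignment}, the holders of the elements are drawn from a public distribution, independently of the outcomes, after the principal commits to a mechanism. In the \emph{shuffled} model, the holders are independent and uniform.
\end{definition}

\subsection{Mechanisms}

\begin{definition}[Single-Proposal and Threshold Mechanisms]
A \emph{single-proposal mechanism} declares certain outcomes of each element \emph{eligible}. Every agent that holds an element proposes one outcome it has observed. The eligible proposal of greatest value wins, with ties resolved in a fixed order. The principal receives its value, denoted $\princ$, its proposer receives its utility, and the other agents receive $0$. If no proposal is eligible, everyone receives $0$.

In a \emph{threshold mechanism}, eligibility for each element $e$ is given by a \emph{weak} threshold $X_e\ge t_e$ or a \emph{strict} threshold $X_e>t_e$.
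\end{definition}

\begin{definition}[Strategic and Adversarial Agents]
Given its observations and the strategies of the others, a \emph{strategic} agent maximizes its own expected utility and resolves indifference in the principal's favor. An \emph{adversarial} agent minimizes the principal's expected utility over those of its proposals that win with positive probability, whenever there are any.
\end{definition}

A mechanism is \emph{$\alpha$-approximate} if $\E[\princ]\ge\alpha\,\E[\opt]$. Both our lower and our upper bounds hold in every equilibrium, so the choice of equilibrium is immaterial.

\section{Strategic Agents}

For the lower bounds, we need only one fact about incentives, and it holds for both kinds of agent. It is the observation behind \cite[Lemma 3.2]{BD}. Let $Y_i$ be the smallest eligible value observed by agent $i$, with $Y_i=0$ if there is none.

\begin{lemma}[Worst Eligible Proposal]\label{lem:worst}
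Under any single-proposal mechanism, with strategic or adversarial agents, $\princ\ge\max_iY_i$ almost surely.
\end{lemma}

\begin{proof}
Fix the observations of an agent $i$ with $Y_i>0$. If the other agents almost surely make an eligible proposal of value at least $Y_i$, we are done. Otherwise, every eligible proposal of $i$ wins with positive probability, while an ineligible one never wins. An adversarial agent must then propose an eligible outcome. So must a strategic agent, since this is no worse for the agent and strictly better for the principal. Hence $\princ\ge Y_i$.
\end{proof}

\section{Adversarial Agents}

We begin with one agent in isolation. Let $M$ be the largest value among its elements, and let $F(z)=\Pr[M\le z]$.

\begin{lemma}[One Agent]\label{lem:one}
Give all elements of an agent the same threshold $t\ge0$, weak or strict. Let $q$ be the probability that none is eligible, and let $Y$ be the smallest eligible value, or $0$ if there is none. For every $z\ge0$,
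\[
\Pr[Y\le z]\ \le\ g(q,z):=
\begin{cases}
q, & z<t,\\
1-q+qF(z), & z\ge t.
\end{cases}
\]
\end{lemma}

\begin{proof}
If $z<t$, then $Y\le z$ exactly when nothing is eligible. If $z\ge t$, consider for each element $e$ the event that $X_e>z$ and no other element of the agent is eligible. These events are disjoint, and each implies $Y>z$. By independence and the union bound,
\[
\Pr[Y>z]\ \ge\ \sum_e q\Pr[X_e>z]\ \ge\ q\,(1-F(z)). \qedhere
\]
\end{proof}

\begin{theorem}[Symmetric Lower Bound \cite{BD}]\label{thm:main}
Every agent-symmetric instance with $k$ agents, adversarial or strategic, admits a deterministic threshold mechanism with $\E[\princ]\ge p\,\E[\opt]$, where $p$ is the positive root of $p^k+p=1$.
\end{theorem}

\begin{proof}
All agents have the same $F$, so $\opt$ has distribution function $F^k$. Take $t=\min\{z:F(z)\ge p\}$, so that
\[
a:=\Pr[M<t]\ \le\ p\ \le\ \Pr[M\le t]=:b.
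\]
Giving agent $i$ the weak or the strict threshold $t$ leaves it with nothing eligible with probability $q_i=a$ or $q_i=b$, respectively. Thus every corner of the box $[a,b]^k$ describes a threshold mechanism. Under it the $Y_i$ are independent, so Lemmas~\ref{lem:worst} and~\ref{lem:one} give
\[
\E[\princ]\ \ge\ \E\big[\max_iY_i\big]\ \ge\
\Phi(q_1,\dots,q_k):=\int_0^\infty\Big(1-\prod_{i=1}^k g(q_i,z)\Big)\,dz .
\]
The function $\Phi$ is finite on the whole box, as its integrand lies in $[0,1]$ and is at most $k(1-F(z))$ for $z\ge t$. It is affine in each coordinate, so we can move the coordinates to endpoints one at a time without decreasing it. Hence some corner has value at least $\Phi(p,\dots,p)$. Finally,
\[
g(p,z)^k\ \le\ 1-p+pF(z)^k .
\]
This holds for $z<t$ because $p^k=1-p$, and for $z\ge t$ because $u\mapsto u^k$ is convex on $[0,1]$. Therefore
\[
\Phi(p,\dots,p)\ \ge\ p\int_0^\infty\big(1-F(z)^k\big)\,dz\ =\ p\,\E[\opt]. \qedhere
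\]
\end{proof}

This completes the proof of the main theorem. The routine estimate $p=1-\Theta(\ln k/k)$ is in Appendix~\ref{app:rate}. The chosen corner may treat identical agents differently, and this cannot be avoided.

\begin{remark}
Give each adversarial agent one element worth $1$ with probability $1-\varepsilon$ and another worth $1/(k\varepsilon)$ with probability $\varepsilon$, both being $0$ otherwise. Then $\E[\opt]\to2$ as $\varepsilon\to0$. Suppose all agents face the same thresholds. If the $1$s are ineligible, the principal earns at most $1$. If they are eligible, each has a chance of winning, so an agent holding a $1$ withholds its large value and the principal earns at most $1+\varepsilon$. Equal treatment therefore guarantees at most $1/2$, for every $k$.
\end{remark}

Under a random assignment the $Y_i$ are dependent, and we cannot multiply their distribution functions. We return to an estimate closer to that of \cite[Proposition 4.5]{BD}. Moving to a corner again takes care of atoms.

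\begin{theorem}[Random Assignment Lower Bound]\label{thm:shuffled}
Consider a random assignment in which any two distinct elements have the same holder with probability at most $1/k$. For adversarial or strategic agents, there is a $p$-approximate deterministic threshold mechanism, with a threshold for each element that does not depend on the assignment.
\end{theorem}

\begin{proof}
Choose $t\ge0$ with $\Pr[\opt<t]\le p^k\le\Pr[\opt\le t]$, and consider the box of vectors $q$ with $\Pr[X_e<t]\le q_e\le\Pr[X_e\le t]$ for all $e$. By continuity it contains a point $r$ with $\prod_e r_e=p^k$. Each corner $q$ describes a mechanism that gives $e$ the weak or strict threshold $t$, making it ineligible with probability $q_e$.

Order the elements, and let $\pi_e(z)$ be the probability that $e$ is the first with value above $z$. Thus $\sum_e\pi_e(z)=\Pr[\opt>z]$. Let $N(e)$ be the random set of other elements with the same holder as $e$. We claim that at every corner,
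\[
\E\big[\max_iY_i\big]\ \ge\ \Psi(q):=t\Big(1-\prod_e q_e\Big)
+\sum_e\E\Big[\prod_{f\in N(e)}q_f\Big]\int_t^\infty\pi_e(z)\,dz .
\]
For $0\le z<t$, any eligible element makes $\max_iY_i>z$, which gives the first term. For $z\ge t$, fix the assignment and consider the event that $e$ is the first element above $z$ and all of $N(e)$ is ineligible. Ineligible values are at most $z$, so its probability is
\[
\Pr[X_e>z]\prod_{f<e,\ f\notin N(e)}\Pr[X_f\le z]\prod_{f\in N(e)}q_f
\ \ge\ \pi_e(z)\prod_{f\in N(e)}q_f .
\]
These events are disjoint, and each implies $\max_iY_i>z$. Summing over $e$, averaging over assignments and integrating gives the second term.

Since $\Psi$ is affine in each coordinate, some corner has value at least $\Psi(r)$. As $0<r_f\le1$, Jensen's inequality for the exponential function gives
\[
\E\Big[\prod_{f\in N(e)}r_f\Big]\ \ge\ \prod_{f\ne e}r_f^{\Pr[f\in N(e)]}\ \ge\ \prod_f r_f^{1/k}=p .
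\]
Hence $\Psi(r)\ge pt+p\int_t^\infty\Pr[\opt>z]\,dz\ge p\,\E[\opt]$, and Lemma~\ref{lem:worst} finishes the proof.
\end{proof}

In the shuffled model, two elements share a holder with probability exactly $1/k$, so we recover \cite[Theorem 4.6]{BD}. For a uniformly random split of $n\ge2$ elements into $k$ equal parts, that probability is $(n/k-1)/(n-1)\le1/k$.

We end with an upper bound. Our instance is that of \cite[Theorem 4.7]{BD} with an added outcome of value $0$. Their bound is stated for all deterministic mechanisms, by way of a reduction from \cite{HRS}. We do not use that reduction, and our claim concerns single-proposal mechanisms only.

\begin{theorem}[Single-Proposal Upper Bound]\label{thm:upper}
For either kind of agent, suppose that every fully-symmetric instance with $k$ agents admits an $\alpha$-approximate deterministic single-proposal mechanism. Then $\alpha\le1-1/(2k+1)$ and $\alpha\le1-\Omega(\ln k/k)$.
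\end{theorem}

\begin{proof}
Fix $\beta\in(0,1)$ and $h>0$, and let $\varepsilon>0$ be small. Each agent has two elements with three outcomes each: value $0$ with probability $\beta$, the \emph{large} value $h/\varepsilon$ with probability $\varepsilon$, and value $1$ otherwise. Then $\E[\opt]\le1+2kh$. Strategic agents have utility $1$ for outcomes of value $1$ and utility $\beta^{2k}$ for the rest.

An eligible proposal of value $1$ wins whenever the other agents hold only zeros, which has probability $\beta^{2k-2}>\beta^{2k}$. So an agent of either kind that holds an eligible $1$ never proposes a large value.

Fix a mechanism. Call an agent \emph{open} if the value $1$ is eligible for at least one of its elements, and designate one such element. Let $j$ be the number of open agents. The loss $\opt-\princ$ is nonnegative, and we bound it on $j+1$ disjoint events.
\begin{enumerate}
\item No value is large, the open agents hold only zeros, and some other agent holds a $1$. The loss is $1$, and the probability tends to $\beta^{2j}-\beta^{2k}$ as $\varepsilon\to0$.
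\item A given open agent has a $1$ on its designated element, and its other element is the only large one in the instance. This contributes at least $(h/\varepsilon-1)(1-\beta-\varepsilon)\,\varepsilon\,(1-\varepsilon)^{2k-2}$ to the expected loss, which tends to $(1-\beta)h$.
\end{enumerate}
Letting $\varepsilon\to0$, we obtain
\[
1-\alpha\ \ge\ \min_{0\le j\le k}\frac{\beta^{2j}-\beta^{2k}+j(1-\beta)h}{1+2kh}.
\]
For $h=1$ the numerator is at least $1-\beta$, and letting $\beta\to0$ gives the first bound. For $h=1/k$ and $\beta=1/2$, the denominator is $3$ and the numerator is $4^{-j}-4^{-k}+j/(2k)$. This is at least $(\log_4k)/(4k)$ if $4^j\ge\sqrt k$, and at least $k^{-1/2}-4^{-k}$ otherwise. The second bound follows.
\end{proof}

\section{Conclusion and Open Questions}

The guarantee for $k$ symmetric agents follows from a bound on one agent, and because that bound is affine, atoms require no further argument. We leave two questions.
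\begin{enumerate}
\item What is the exact worst-case ratio of threshold mechanisms on agent-symmetric instances for a fixed $k\ge2$?
\item Is there an analogue of Lemma~\ref{lem:one} when agents pay to inspect elements, or when the principal may accept several outcomes?
\end{enumerate}

\appendix
\section{Appendix}

\subsection{The Size of the Approximation Factor}\label{app:rate}

The order of $1-p$ was determined in \cite{BD}. We include a derivation for completeness.

\begin{proposition}
For $k\ge3$, we have $\dfrac{\ln k-\ln\ln k}{2k}\le1-p\le\dfrac{\ln k}{k}$.
\end{proposition}

\begin{proof}
Put $\delta=1-p$, so that $\delta=(1-\delta)^k$ and $\delta\le1/2$. In this range $e^{-2\delta}\le1-\delta\le e^{-\delta}$, and hence $e^{-2k\delta}\le\delta\le e^{-k\delta}$. If $\delta>(\ln k)/k$, the right inequality gives $\delta<1/k<(\ln k)/k$, a contradiction. The left inequality then gives $2k\delta\ge\ln(1/\delta)\ge\ln k-\ln\ln k$.
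\end{proof}

\end{document}
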